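\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\F}{\mathcal F}
\renewcommand{\L}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\Cat}{\mathsf C}
\newcommand{\D}{\mathrm D}
\newcommand{\I}{{\textstyle\int}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\maps}{\colon}
\newcommand{\TFlow}{T\text{-}\mathsf{Flow}}
\newcommand{\TComp}{T\text{-}\mathsf{Sys}_{\F}}
\newcommand{\define}[1]{{\bfseries\boldmath #1}}

\title[A short proof of the categorical Lyapunov theorem]{A short proof of the categorical\\ Lyapunov theorem for systems}
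\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ames, Mattenet and Moeller proved a Lyapunov theorem for coalgebras with a solution flow in a monoidal setting for dynamic stability, and a converse under further axioms. We give a short, self-contained proof of both. For an equilibrium of the coalgebra, our converse needs only their hypotheses on order preservation and suprema. Their two unit axioms and the completeness of the system drop out, because the equilibrium itself forces constant curves to have zero initial velocity. The same three rules of differentiation that prove this also give their existence and uniqueness theorem for a complete unit clock.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An equilibrium of a differential equation $\dot x=f(x)$ is stable if small initial errors stay small. Lyapunov's method detects this without solving the equation: it suffices to find a function $V$, comparable to the distance from the equilibrium, with $\frac{\partial V}{\partial x}f(x)\le0$. In the other direction, stability suggests a candidate for $V$, namely the greatest distance from the equilibrium that a state will ever reach. Constructions of this kind are classical and are associated in particular with Yoshizawa \cite{Yoshizawa}; see \cite{Kellett} for the history.

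Ames, Moeller and Tabuada \cite{AMT} carried both directions over to monoid actions in a category with finite products. Ames, Mattenet and Moeller \cite{AMM} then supplied the infinitesimal form. In their work a system is a coalgebra $f\maps E\to\F E$, and each object $A$ has a stationary system $0_A\maps A\to\F A$, which plays the part of the zero vector field. We prove their main theorem in the following form. All terms are defined in Section~\ref{sec:review}.

\begin{thm*}[Generalized Lyapunov Theorem, cf.\ Theorems \ref{thm:direct} and \ref{thm:converse}]
In a monoidal setting for dynamic stability, let $f\maps E\to\F E$ be a system with a solution flow, and let $x^*$ be an equilibrium point of $f$. If some positive definite morphism $V\maps E\to R$ satisfies
\begin{equation}\label{eq:lyap}
\F V\circ f\le 0_R\circ V,
\end{equation}
then $x^*$ is stable. The converse holds if $\F$ preserves the order of morphisms into $R$ and $R$ has local suprema commuting with whiskering.
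\end{thm*}

This contains \cite[Theorems 5.10 and 7.7]{AMM}; Remark~\ref{rmk:compare} matches the hypotheses. The machinery in that paper is needed for the converse. A complete system is integrated to a flow using the Yoneda lemma (Lemma~6.6 there). Two unit axioms, \textbf{D7} and \textbf{D8}, are imposed in order to compute the derivative of the trivial flow (Lemma~7.3). Equilibria and decrescence are then transferred between systems and flows (Lemmas~7.4--7.6), and the converse theorem of \cite{AMT} is invoked.

Our proof uses neither unit axiom, and no existence or uniqueness theorem for solutions. The idea is to regard a constant curve $t\mapsto a$ as the second coordinate of $t\mapsto(\phi(t,x^*),a)$, where $\phi$ is the flow. Since $x^*$ is an equilibrium, this pair has zero initial velocity, and hence so does its second coordinate. With this known, it remains to differentiate the inequality $V(\phi(t,x))\le V(x)$ at $t=0$.

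The calculation rests on three rules of differentiation. They also replace the seven lemmas behind the other principal result of \cite{AMM}, Theorem~6.4 with Corollary~6.5.

\begin{thm*}[Existence and Uniqueness, cf.\ Theorem \ref{thm:exist}]
In a monoidal setting whose unit clock is $T$-complete, the solution of the clock is a monoid structure on $T$. For this structure, every $T$-complete system integrates functorially to a flow, and every flow solves its derivative. If the derivatives of all flows are $T$-complete, then integration and differentiation are inverse isomorphisms of categories, and $T$-complete systems are monadic over the base category.
\end{thm*}

Several ingredients are taken from earlier work. The sufficiency argument was already short, and we keep the one in \cite{AMT,AMM}. The treatment of the supremum is that of \cite[Theorem 2]{AMT}, and differentiating an inequality at time zero is the idea of \cite[Lemma 7.6]{AMM}. Our third rule extends the computation in \cite[Lemma 6.9]{AMM} from addition of times to an arbitrary morphism. Deducing the flow law from uniqueness is the textbook argument for differential equations. In tangent categories, Cockett, Cruttwell and Lemay obtained the monoid structure on time and the correspondence between flows and complete vector fields \cite[Theorems 4.19 and 4.24]{CCL}, and our velocity is the analogue of the one in their definition of a solution. What we add is the use of the equilibrium in place of the unit axioms, the resulting direct proofs, and Example~\ref{ex:flow}.

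The comparison argument has since been applied to hybrid systems \cite{MA} and to barrier morphisms \cite{AMST}. Categorical treatments through level sets, in other frameworks, appear in \cite{MJ,Wang}. We know of no proof of the coalgebraic converse besides the one in \cite{AMM}.

\subsection{Overview of the paper}

Section~\ref{sec:review} collects the definitions, and Section~\ref{sec:rules} proves the three rules. Sections~\ref{sec:direct} and~\ref{sec:converse} prove the two directions of the Lyapunov theorem. Section~\ref{sec:exist} treats existence and uniqueness, and is not used in either direction. No result of \cite{AMT} or \cite{AMM} is assumed.

\section{Reviewing Settings for Dynamic Stability}\label{sec:review}

The definitions in this section come from \cite{AMT,AMM}, whose labels for the axioms we retain. Fix a category $\Cat$ with finite products and an endofunctor $\F$. A \define{system} is a morphism $f\maps X\to\F X$. A \define{map of systems} from $f$ to $f'\maps X'\to\F X'$ is a morphism $p\maps X\to X'$ with $\F p\circ f=f'\circ p$. An object $R$ is \define{posetal} if the sets $\Cat(X,R)$ carry partial orders preserved by precomposition.

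We write morphisms out of products using variables. Thus $V(\phi(t,x))\le V(x)$ means $V\circ\phi\le V\circ\pi_E$ in $\Cat(T\times E,R)$, where $\pi_A\maps T\times A\to A$ always denotes the projection. Substitution for variables is precomposition, so it preserves equations and inequalities. The notation does not require $\Cat$ to be concrete.

\begin{defn}
A \define{monoidal setting for dynamic stability} provides the following.
\begin{itemize}
\item[\textbf{D0:}] (setting) An object $E$, a monoid $(T,\oplus,0)$, a posetal object $R$ with a point $o\maps1\to R$, and a morphism $d\maps E\times E\to R$. We require that $d\ge o$ and that the diagonal of $E$ be the equalizer of $d$ and the constant $o$.
\item[\textbf{D1:}] (unit clock) A system $1_T\maps T\to\F T$.
\item[\textbf{D3:}] (order) A posetal structure on $\F R$.
\item[\textbf{D5:}] (laxator) A natural transformation $\psi\maps\F A\times\F B\to\F(A\times B)$ with $\psi(u,\psi(v,w))=\psi(\psi(u,v),w)$, associators being suppressed.
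\item[\textbf{D6:}] (stationary systems) A natural transformation $0_A\maps A\to\F A$ with $\psi(0_A(a),0_B(b))=0_{A\times B}(a,b)$.
\end{itemize}
Put $\L_A(t,a)=\psi(1_T(t),0_A(a))$, a system on $T\times A$. For any $\gamma\maps T\times A\to X$, call
\[
\partial\gamma:=\F\gamma\circ\L_A\maps T\times A\to\F X
\]
the \define{velocity} of $\gamma$. It is always taken in the first variable. The last requirement is:
\begin{itemize}
\item[\textbf{D4$'$:}] (comparison) If $\gamma\maps T\times A\to R$ satisfies $\partial\gamma\le0_R\circ\gamma$, then $\gamma(t,a)\le\gamma(0,a)$.
\end{itemize}
\end{defn}

The remaining axioms \textbf{D2} and \textbf{D4} of \cite{AMM} concern comparison without a parameter $A$. We need them only in Remark~\ref{rmk:traj}, and state them there.

\begin{defn}
A \define{solution} of $f\maps X\to\F X$ is a morphism $\gamma\maps T\times A\to X$ with $\partial\gamma=f\circ\gamma$. Its \define{initial value} is $a\mapsto\gamma(0,a)$. The system is \define{$T$-complete} if every morphism $A\to X$ is the initial value of exactly one solution. In that case $\I f$ denotes the solution with initial value $\id_X$.

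A \define{flow} is a morphism $\phi\maps T\times X\to X$ with
\[
\phi(0,x)=x,\qquad \phi(s\oplus t,x)=\phi(s,\phi(t,x)).
\]
A \define{solution flow} of $f$ is a flow that is also a solution of $f$.
\end{defn}

\begin{defn}
A morphism $\alpha\maps R\to R$ is \define{class $\K$} if it fixes $o$, is invertible, and postcomposition with $\alpha$ and with $\alpha^{-1}$ preserves order. Such morphisms form a group. Fix a point $x^*\maps1\to E$ and write $\|x\|=d(x,x^*)$.
\begin{itemize}
\item A morphism $V\maps E\to R$ is \define{positive definite} if $\underline\alpha(\|x\|)\le V(x)\le\overline\alpha(\|x\|)$ for some class $\K$ morphisms $\underline\alpha,\overline\alpha$.
\item The point $x^*$ is an \define{equilibrium point} of a system $f$ if $f(x^*)=0_E(x^*)$, and of a flow $\phi$ if $\phi(t,x^*)=x^*$.
\item It is \define{stable} for a flow $\phi$ if, for some class $\K$ morphism $\alpha$,
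\begin{equation}\label{eq:stable}
\|\phi(t,x)\|\le\alpha(\|x\|).
\end{equation}
\end{itemize}
\end{defn}

A stable point is automatically an equilibrium point of $\phi$. Indeed, \eqref{eq:stable} gives $o\le d(\phi(t,x^*),x^*)\le\alpha(o)=o$, and \textbf{D0} applies.

\begin{defn}
An \define{upper bound} of $g\maps A\times B\to R$ is a morphism $u\maps B\to R$ with $g(a,b)\le u(b)$. The object $R$ has \define{local suprema} if every $g$ with an upper bound has a least one, written $\sup_a g(a,b)$. They \define{commute with whiskering} if, for every $r\maps B'\to B$, the composite of this least upper bound with $r$ is the least upper bound of $g\circ(\id_A\times r)$.
\end{defn}

Finally, a \define{converse setting} in \cite{AMM} is a monoidal setting with three more axioms.
\begin{itemize}
\item[\textbf{D7:}] The point $0_1\maps1\to\F1$ is a two-sided unit for $\psi$.
\item[\textbf{D8:}] The system $0_1$ is $T$-complete.
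\item[\textbf{D9:}] If $g\le h$ in $\Cat(A,R)$, then $\F g\le\F h$.
\end{itemize}
From now on we work in a monoidal setting, and assume these three only where stated.

\section{Differentiating Along the Clock}\label{sec:rules}

\begin{lem}\label{lem:rules}
Let $\gamma\maps T\times B\to X$, $p\maps X\to Y$ and $h\maps B'\to B$ be morphisms, and let $A$ be an object. Then:
\begin{enumerate}
\item[(a)] (chain rule) $\partial(p\circ\gamma)=\F p\circ\partial\gamma$;
\item[(b)] (change of parameter) $\partial(\gamma\circ(\id_T\times h))=\partial\gamma\circ(\id_T\times h)$;
\item[(c)] (extra coordinate) $\partial(\gamma\times\id_A)(t,b,a)=\psi(\partial\gamma(t,b),0_A(a))$.
\end{enumerate}
\end{lem}

\begin{proof}
Rule (a) is functoriality of $\F$. Naturality of $\psi$ and $0$ gives $\F(\id_T\times h)\circ\L_{B'}=\L_B\circ(\id_T\times h)$, and hence (b). By \textbf{D6} and \textbf{D5},
\[
\L_{B\times A}(t,b,a)=\psi\bigl(1_T(t),\psi(0_B(b),0_A(a))\bigr)=\psi\bigl(\L_B(t,b),0_A(a)\bigr).
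\]
Applying $\F(\gamma\times\id_A)$ and using naturality of $\psi$ gives (c).
\end{proof}

We refer to these as rules (a), (b) and (c).

\section{Lyapunov's Theorem for Systems}\label{sec:direct}

\begin{thm}[Lyapunov's theorem]\label{thm:direct}
Let $f\maps E\to\F E$ and $V\maps E\to R$ satisfy \eqref{eq:lyap}. Then $V(\gamma(t,a))\le V(\gamma(0,a))$ for every solution $\gamma$ of $f$. If $V$ is also positive definite with respect to $x^*$, then $x^*$ is a stable equilibrium point of every solution flow of $f$.
\end{thm}

\begin{proof}
By rule (a) and \eqref{eq:lyap}, $\partial(V\circ\gamma)=\F V\circ f\circ\gamma\le0_R\circ V\circ\gamma$. Axiom \textbf{D4$'$} gives the first claim. For a solution flow $\phi$ it follows that
\[
\underline\alpha(\|\phi(t,x)\|)\le V(\phi(t,x))\le V(x)\le\overline\alpha(\|x\|),
\]
so \eqref{eq:stable} holds with $\alpha=\underline\alpha^{-1}\circ\overline\alpha$.
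\end{proof}

\begin{rmk}\label{rmk:traj}
The non-monoidal variant \cite[Theorem 4.5]{AMM} has the same proof. There $0_R$ in \eqref{eq:lyap} is replaced by a system $\sigma$ on $R$ (\textbf{D2}) such that, for $c\maps T\to R$, the inequality $\F c\circ1_T\le\sigma\circ c$ implies $c(t)\le c(0)$ (\textbf{D4}). One assumes that $\phi$ is a flow with $\phi(-,x)$ a map of systems $1_T\to f$ for each point $x\maps1\to E$, and that inequalities in $R$ can be tested on points. Taking $c=V\circ\phi(-,x)$ gives $V\circ\phi\le V\circ\pi_E$, and the last display applies.
\end{rmk}

\section{Converse Lyapunov Theorem}\label{sec:converse}

No axiom of a monoidal setting says that constant curves have zero initial velocity. However, if even one curve has zero initial velocity, then all constant curves do.

\begin{lem}\label{lem:const}
Suppose that $\partial\gamma(0,b^*)=0_X(y)$ for some $\gamma\maps T\times B\to X$ and some points $b^*\maps1\to B$ and $y\maps1\to X$. Then $\partial\pi_A(0,a)=0_A(a)$ for every object $A$.
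\end{lem}

\begin{proof}
Let $q\maps X\times A\to A$ be the projection, so that $\pi_A(t,a)=q(\gamma(t,b),a)$ as morphisms $T\times B\times A\to A$. Differentiate the left side by rule (b) and the right side by rules (a) and (c). At $t=0$ and $b=b^*$ this gives
\[
\partial\pi_A(0,a)=\F q\bigl(\psi(0_X(y),0_A(a))\bigr)=\F q\bigl(0_{X\times A}(y,a)\bigr)=0_A(a),
\]
by \textbf{D6} and naturality of $0$.
\end{proof}

\begin{thm}[Converse Lyapunov theorem]\label{thm:converse}
Assume \textbf{D9}, and that $R$ has local suprema commuting with whiskering. Let $x^*$ be an equilibrium point of $f\maps E\to\F E$ that is stable for a solution flow $\phi$ of $f$. Then
\[
V(x)=\sup_t\|\phi(t,x)\|
\]
exists, is positive definite, and satisfies \eqref{eq:lyap}. If \textbf{D8} holds, the hypothesis that $x^*$ is an equilibrium point of $f$ may be omitted.
\end{thm}

\begin{proof}
By \eqref{eq:stable} the supremum exists, and
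\[
\|x\|=\|\phi(0,x)\|\le V(x)\le\alpha(\|x\|).
\]
So $V$ is positive definite. Whiskering with $\phi$ and using the flow law, we get
\[
V(\phi(t,x))=\sup_s\|\phi(s,\phi(t,x))\|=\sup_s\|\phi(s\oplus t,x)\|\le V(x).
\]
By \textbf{D9}, therefore, $\F V\circ\F\phi\le\F V\circ\F\pi_E$.

Now $\partial\phi(0,x)=f(x)$, and in particular $\partial\phi(0,x^*)=0_E(x^*)$. Thus Lemma~\ref{lem:const} applies with $\gamma=\phi$. (Under \textbf{D8}, take instead for $\gamma$ the solution $T\times1\to1$ of $0_1$.) Precomposing the last inequality with $x\mapsto\L_E(0,x)$ gives
\[
\F V(f(x))\le\F V(\partial\pi_E(0,x))=\F V(0_E(x))=0_R(V(x)).\qedhere
\]
\end{proof}

This completes the proof of the Generalized Lyapunov Theorem.

\begin{rmk}\label{rmk:compare}
Theorem 7.7 of \cite{AMM} assumes \textbf{D7}--\textbf{D9}, the same suprema, and a stable equilibrium point of a $T$-complete system $f$. Stability is defined there only relative to a flow, and the flow used is $\I f$. That theorem is thus the case $\phi=\I f$ of Theorem~\ref{thm:converse}, in either sense of ``equilibrium point''. When the clock is $T$-complete and $\oplus$ is its solution, as in \cite[Section 6]{AMM}, $\I f$ is always a flow; we prove this in Theorem~\ref{thm:exist}.
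\end{rmk}

One might hope to go further, and assume only that $\I f$ satisfies \eqref{eq:stable}, whether or not it is a flow. The resulting statement is false, even in a converse setting.

\begin{example}[A clock with a finite horizon]\label{ex:flow}
Work in topological spaces. Let $R=[0,\infty)$, with $o=0$ and with the topology generated by the rays $(r,\infty)$. Morphisms into $R$ are the nonnegative lower semicontinuous functions, which we order pointwise. Local suprema exist and are computed pointwise, so they commute with whiskering. Let $E=\mathbb R$ with $d(x,y)=|x-y|$, and let $T=[0,1)$ with $\oplus=\max$, both with their usual topologies.

Let $\F X$ be the indiscrete space of germs at $0$ of continuous paths $[0,\varepsilon)\to X$. Let $\psi$ pair germs, let $0_X(x)$ be the constant germ, let $\sigma=0_R$, and let $1_T(t)$ be the germ of $h\mapsto t+h$. Order germs in $R$ by inequality for all small $h\ge0$, and order morphisms into $\F R$ pointwise. Axioms \textbf{D5}--\textbf{D9} are immediate, $\F1$ being a single point. A closed subset of $[0,1)$ that contains $0$, and contains a right neighborhood of each of its points, is all of $[0,1)$. Applied to $\{t:\gamma(t,a)\le\gamma(0,a)\}$, this proves \textbf{D4$'$} and \textbf{D4}.

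Let $f(x)$ be the germ of $h\mapsto e^hx$, and let $x^*=0$. A continuous $\gamma$ solves $f$ exactly when $e^{-t}\gamma(t,a)$ is locally constant to the right in $t$, and hence, by the same principle, constant in $t$. So $f$ is $T$-complete, and $\I f(t,x)=e^tx$ satisfies \eqref{eq:stable} with $\alpha(r)=er$. If a positive definite $V$ satisfied \eqref{eq:lyap}, Theorem~\ref{thm:direct} would give $V(e^{1/2}x)\le V(x)$. Then $e^{n/2}\le\underline\alpha^{-1}(V(1))$ for every $n\ge0$, which is impossible.
\end{example}

\section{Existence and Uniqueness}\label{sec:exist}

Let $\TComp$ be the category of $T$-complete systems and maps of systems. Let $\TFlow$ be the category of flows, in which a map $p\maps\phi\to\phi'$ is a morphism with
\begin{equation}\label{eq:equiv}
p(\phi(t,x))=\phi'(t,p(x)).
\end{equation}
The \define{derivative} of a flow is the system $\D\phi(x)=\partial\phi(0,x)$. Note that $T$-completeness involves the point $0$ but not the operation $\oplus$. As in \cite[Section 6]{AMM}, that operation will now be the one determined by the clock.

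\begin{thm}[Existence and uniqueness]\label{thm:exist}
Assume that $1_T$ is $T$-complete. Then $\oplus:=\I1_T$ is the unique monoid structure with unit $0$ that solves $1_T$. For flows of this monoid, the following hold.
\begin{enumerate}
\item If $f$ is $T$-complete, then $\I f$ is a solution flow of $f$. This defines a functor $\I\maps\TComp\to\TFlow$ that leaves underlying morphisms unchanged.
\item Every flow $\phi$ solves exactly one system, namely $\D\phi$. This defines a functor $\D$ from flows to systems that leaves underlying morphisms unchanged.
\item Suppose that every $\D\phi$ is $T$-complete, or equivalently that its solutions are determined by their initial values. Then any solution flow of a system $f$ equals $\I f$, and $\I$ and $\D$ are inverse isomorphisms between $\TComp$ and $\TFlow$. The forgetful functor $\TComp\to\Cat$ is monadic, with left adjoint $A\mapsto\L_A$.
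\end{enumerate}
\end{thm}

\begin{proof}
By definition $0\oplus t=t$, and $s\oplus t$ has velocity $1_T(s\oplus t)$. By rule (c), $\mu_A:=\oplus\times\id_A$ therefore has velocity $\L_A(s\oplus t,a)$. Rule (a) now gives, for every $\gamma\maps T\times A\to X$,
\begin{equation}\label{eq:shift}
\partial(\gamma\circ\mu_A)(s,t,a)=\partial\gamma(s\oplus t,a).
\end{equation}

Let $f$ be $T$-complete and let $\phi=\I f$. As functions of $s$, both $\phi(s\oplus t,x)$ and $\phi(s,\phi(t,x))$ solve $f$, by \eqref{eq:shift} and rule (b) respectively. They agree at $s=0$, so they are equal. This is the flow law, and for $f=1_T$ it is associativity of $\oplus$.

For the right unit law, apply \eqref{eq:shift} to the projection $\rho\maps T\times1\to T$. Its left side is $1_T(s\oplus t)$ by rule (b), so setting $s=0$ shows that $\rho$ solves $1_T$. By rule (b), so does $(t,*)\mapsto t\oplus0$. Both have initial value $0$, whence $t\oplus0=t$. Thus $\oplus$ is a monoid structure. Any other with unit $0$ that solves $1_T$ has initial value $\id_T$, and so equals $\oplus$.

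(1) It remains to treat a map $p\maps f\to f'$ of $T$-complete systems. With $\phi=\I f$ and $\phi'=\I f'$, both sides of \eqref{eq:equiv} solve $f'$, by rules (a) and (b). Both have initial value $p$, so they are equal.

(2) Differentiate the flow law in $s$, using \eqref{eq:shift} and rule (b), and set $s=0$. The result is $\partial\phi(t,x)=\D\phi(\phi(t,x))$, so $\phi$ solves $\D\phi$. If $\phi$ solves $f$, then setting $t=0$ gives $f=\D\phi$. Differentiating \eqref{eq:equiv} at $t=0$ gives $\F p\circ\D\phi=\D\phi'\circ p$, so $\D$ is a functor.

(3) For any $g\maps A\to X$, the morphism $\phi(t,g(a))$ solves $\D\phi$ with initial value $g$, by (2) and rule (b). So the two hypotheses are equivalent. Under them, if $\phi$ is a solution flow of $f$, then $f=\D\phi$ is $T$-complete and $\phi=\I f$ by uniqueness. Hence $\I\D\phi=\phi$, while $\D\I f=f$ by (1) and (2). These inverse functors commute with the forgetful functors to $\Cat$. Finally, $\TFlow$ is by definition the category of algebras of the monad $T\times-$. Its free algebra on $A$ is $\mu_A$, and $\D\mu_A=\L_A$ by the first paragraph of the proof.
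\end{proof}

\end{document}
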